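# Minimal State Dimension of Distributed Solvers for Discrete-Time Lyapunov Equations Over Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many numbers the agents of a network must agree on in order to solve an $n\times n$ discrete-time Lyapunov equation (DTLE) $AXA'-X+Q=0$, when each agent holds some rows of $A$ and the matching columns of $Q$. Among all smooth time-invariant iterations with a unique, exponentially stable consensus equilibrium, the minimum is exactly $n(n+1)/2+n(n-\bar n)$, where $\bar n$ is the largest number of rows held by one agent. It is attained by an algorithm with uncoordinated constant step sizes that converges linearly over time-varying topologies. If a null set of matrices $A$ may be excluded, the auxiliary variable $AX$ can be compressed further, and the largest saving by linear compression is determined up to a constant factor. Finally, for almost every stable $A$, the limit state and $Q$ are shown to determine $A$ up to $\bar n(\bar n-1)/2$ parameters, and this bound is attained.

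**Index Terms:** distributed algorithm, discrete-time Lyapunov equation, state dimension, lower bound, dynamic network.

## I. Introduction

In a large interconnected system, each subsystem usually knows only its own part of the model. Stability and controllability must then be tested by distributed computation. In a consensus-based algorithm, the dimension of the shared state is both a memory requirement and the length of every message.

For a linear algebraic equation $Ax=b$ partitioned by rows, the agents need to share only their estimates of $x$, and linear convergence over time-varying graphs is well understood [2], [3]. The reason is that every agent can test its own rows against a candidate solution.

Matrix equations lack this property, because one entry of the residual involves the data of two agents. Existing methods therefore introduce auxiliary variables [4]–[6]. Recent developments are found in [7] and in the monograph [8]. For the DTLE, Jiang, Zeng, Sun and Chen [1] adjoined $Y=AX$ and obtained a linearly convergent algorithm over dynamic networks with a state of dimension $2n^2$. This is almost four times the number of unknowns in a symmetric $X$. Moreover, the limit state discloses the whole system, since $A=YX^{-1}$, whereas verifying stability without directly revealing the local dynamics is one motivation for such solvers [6, Sec. 2.2]. Leakage through the trajectories of particular linear equation solvers was studied in [9]. To our knowledge, it has not been asked whether the auxiliary variable, or the disclosure it causes, can be avoided.

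Lower bounds on the number of real messages go back to the theory of message spaces [10] and to the mixed-Hessian bounds of [11]–[13]. Our exchange argument and our use of mixed derivatives come from these works. Their bounds assume that the agents' data vary independently. Here agents $i$ and $j$ both hold the $(i,j)$ block of the symmetric matrix $Q$. Fixing $Q$ restores independence, but leaves only $n^2$ parameters, while the true minimum approaches $3n^2/2$ for small blocks.

This paper makes the following contributions.

- The minimal state dimension is determined exactly for every partition of the data. The lower bound allows nonlinear updates and any finite amount of private memory. A linear algorithm attains it over uniformly connected networks.
- The best linear compression of $AX$ is determined when the solver may fail on a null set. With $m$ equal blocks, exactly $n^2/m$ coordinates can be dropped if every stable $A$ must be handled. For almost every $A$, the largest possible saving has order $n^2/\sqrt m$.
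- Disclosure is shown to be unavoidable for iterations all of whose equilibria are correct, with no continuity assumption. With one row per agent, the limit messages and $Q$ generically leave only finitely many candidates for $A$.

Section II describes the problem and the class of solvers. Section III presents the algorithm and the main results, which are proved in Section IV. Section V contains examples, and Section VI concludes.

## II. Preliminaries & Problem Description

### A. Mathematical Preliminaries

The identity matrix of order $n$ is $E_n$, the transpose of $A$ is $A'$, and $F_p=[E_p\ \ 0]\in\mathbb R^{p\times n}$. The space $\mathbb S^n$ of real symmetric matrices has dimension $s_n=n(n+1)/2$. Matrix spaces carry the Frobenius inner product, and inequalities between symmetric matrices refer to definiteness. The open set of Schur stable $n\times n$ matrices is $\mathcal S$. The orthogonal group $O(r)$ has dimension $\binom r2$. The derivative of a map $f$ in the direction $\delta$ is $Df[\delta]$. A null set is a set of Lebesgue measure zero.

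### B. Graph Theory

At time $k$, a group of $m\ge2$ agents communicates over an undirected graph $\mathcal G_k$ with weights $a_{ij,k}=a_{ji,k}\ge0$, $a_{ii,k}=0$, and Laplacian $\mathcal L_k$.

**Assumption 1.** For all $i$ and $k$, $\sum_j a_{ij,k}\le1$. There are $\eta>0$ and an integer $\tau\ge1$ such that every nonzero weight is at least $\eta$ and the union of any $\tau$ consecutive graphs is connected.

### C. DTLE Problem Description

Consider
$$AXA'-X+Q=0,\qquad A\in\mathbb R^{n\times n},\quad X,Q\in\mathbb S^n. \tag{1}$$
Let $n=n_1+\dots+n_m$ with $1\le n_1\le\dots\le n_m=\bar n$, and split $E_n=[E_{l1}\ \cdots\ E_{lm}]$ into column blocks of these widths. For any matrix $U$ with $n$ rows, $U_{ri}=E_{li}'U$ is its $i$th row block. As in [1], agent $i$ holds $A_{ri}$ and $Q_{li}=QE_{li}$.

Let $\Theta=\{(A,Q):A\in\mathcal S,\ Q>0\}$. For $\theta\in\Theta$, equation (1) has a unique solution $X(\theta)>0$, which depends smoothly on $\theta$. Its derivative $\dot X$ in the direction $(U,\Delta)\in\mathbb R^{n\times n}\times\mathbb S^n$ is the unique solution of
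$$\dot X-A\dot XA'=UXA'+AXU'+\Delta. \tag{2}$$

An algorithm for dynamic networks must in particular work over a constant connected graph. For lower bounds, we therefore consider time-invariant iterations
$$(z_{i,k+1},v_{i,k+1})=\Phi_i(\hat z_k,v_{i,k},A_{ri},Q_{li}),\qquad X_{i,k}=\pi_i(z_{i,k}). \tag{3}$$
Here $z_{i,k}\in\mathbb R^d$ is the state that agent $i$ transmits, $\hat z_k=(z_{1,k},\dots,z_{m,k})$, and $v_{i,k}$ is a private state of any finite dimension. The estimate $X_{i,k}$ is read from the transmitted state. Since $\Phi_i$ may depend on all of $\hat z_k$, every fixed graph is covered.

**Definition 1.** Let $\Omega\subset\Theta$ be nonempty and open. Iteration (3) is a *consensus solver of dimension $d$ on $\Omega$* if the maps $\Phi_i,\pi_i$ are $C^2$ and, for every $\theta\in\Omega$:

- (i) it has exactly one equilibrium, which is locally exponentially stable;
- (ii) at this equilibrium all $z_i$ equal one vector $z^*(\theta)$, and $\pi_i(z^*(\theta))=X(\theta)$.

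**Remark 1.** The algorithm of [1], with step sizes depending smoothly on the local data, is a consensus solver of dimension $2n^2$ on $\Theta$. Definition 1 describes algorithms whose limit does not depend on the initialization. Some restriction of this kind is necessary, since a scheduled protocol could broadcast all the data one number at a time.

Our objective is to find the smallest possible $d$, and to find how much of $A$ the limit state can conceal.

## III. Distributed Solver Design

### A. Problem Reformulation

The residual of (1) is symmetric, so each off-diagonal block needs to be tested by only one of the two agents involved. Hence the agent with the most rows need not publish its part of $AX$. Put $F=F_{n-\bar n}$ and $z=(X,Y)\in\mathbb S^n\times\mathbb R^{(n-\bar n)\times n}$, and impose
$$\begin{aligned}
E_{li}'F'Y&=A_{ri}X, && i=1,\dots,m-1,\\
YA_{ri}'&=F(XE_{li}-Q_{li}), && i=1,\dots,m,\\
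A_{rm}XA_{rm}'&=E_{lm}'(XE_{lm}-Q_{lm}).
\end{aligned} \tag{4}$$
The dimension of $z$ is
$$d^*=\frac{n(n+1)}2+n(n-\bar n). \tag{5}$$
In orthonormal coordinates, the equations with index $i$ read $M_iz=b_i$, where $M_i$ and $b_i$ are known to agent $i$.

### B. Distributed Algorithm

We apply the consensus-gradient update of [1] to these equations:
$$z_{i,k+1}=z_{i,k}-\alpha_iM_i'(M_iz_{i,k}-b_i)-\frac{\alpha_i}2\sum_{j=1}^m a_{ij,k}(z_{i,k}-z_{j,k}). \tag{6}$$

**Assumption 2.** For every $i$, $0<\alpha_i<1$ and $\alpha_i\|M_i\|_2^2<1$.

Each agent can satisfy Assumption 2 on its own. Whenever (6) is viewed as an instance of (3), we use a constant connected graph and the smooth choice $\alpha_i=1/(2+\|M_i\|_F^2)$.

### C. Convergence and Optimality Properties

**Theorem 1.** Suppose Assumptions 1 and 2 hold and (1) is solvable. From any initial states, algorithm (6) for equations (4) drives all agents at a linear rate to one point $(X^*,FAX^*)$, where $X^*$ solves (1). It is a consensus solver of dimension $d^*$ on $\Theta$.

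The next theorem shows that no solver does better.

**Theorem 2.** Let (3) be a consensus solver of dimension $d$ on $\Omega$. If $\Omega$ contains a pair $(A,Q)$ with $\operatorname{rank}A=r$, then
$$d\ge n(n-\bar n)+s_{n-r}.$$
In particular, the minimal dimension on $\Theta$, or on any open subset containing a pair $(0,Q)$, is exactly $d^*$.

The bound is strongest at matrices of low rank, which suggests excluding them. For a subspace $H\subset\mathbb R^{n\times n}$, let $\Pi_H$ be the orthogonal projector onto $H^\perp$. An *$H$-solver* is a consensus solver with state space $\mathbb S^n\times H^\perp$ and limit state
$$z^*=(X,\Pi_H(AX)).$$
Its dimension is $s_n+n^2-\dim H$, and its updates may be nonlinear. The solver of Theorem 1 is an $H$-solver with $\dim H=n\bar n$. By Theorem 2, this is the largest value possible on $\Theta$.

**Theorem 3.** Let $\sigma=n_1^2+\dots+n_m^2$.

- (i) If an $H$-solver exists on some nonempty open set $\Omega\subset\Theta$, then $\dim H\le4n\sqrt\sigma$.
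- (ii) There are a subspace $H$ with $\dim H\ge n\sqrt\sigma/24$, an integer $p\ge1$, and local linear equations for which (6) is an $H$-solver on $\{(A,Q)\in\Theta:\det(F_pAF_p')\ne0\}$. On this set it converges linearly under Assumptions 1 and 2.

**Remark 2.** The saving is thus $n$ times the maximum norm of $(n_1,\dots,n_m)$ for all stable systems, and of order $n$ times its Euclidean norm for almost all of them.

We turn to disclosure. Fix $Q>0$ and regard it as public, as it is in the stability test $Q=E_n$. For invertible $A$, the solution $X$ alone leaves $\binom n2$ parameters of $A$ undetermined, since it fixes only $AXA'$.

Call (3) *sound on* $\mathcal D\subset\mathcal S$ if, for every $B\in\mathcal D$, every equilibrium for the data $(B,Q)$ satisfies $\pi_1(z_1)=X(B,Q)$. No continuity, uniqueness, stability or consensus is required. An observer of the limit messages $\hat z$ is left with the candidates
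$$\mathcal C(\hat z)=\{B\in\mathcal D:\ (\hat z,v_1,\dots,v_m)\text{ is an equilibrium for }(B,Q)\text{ for some }v_1,\dots,v_m\}.$$
A *product set* is a set of the form $\{B:B_{ri}\in\mathcal D_i\text{ for all }i\}$. An example in $\mathcal S$ is the set of matrices whose absolute row sums are less than one.

**Theorem 4.** There is a null set $\mathcal Z\subset\mathcal S$, depending only on $Q$ and the partition, with the following property. Let (3) be sound on $\mathcal D$, and let $A\in\mathcal C(\hat z)\setminus\mathcal Z$.

- (i) If $\mathcal D$ is a product set, then $\mathcal C(\hat z)\subset A\mathcal O$ for a matrix group $\mathcal O\cong O(r_1)\times\dots\times O(r_m)$ with
$$\sum_i r_i\le2\bar n-1,\qquad \dim\mathcal O\le\binom{\bar n}2. \tag{7}$$
Whenever $r_i=0$, all candidates satisfy $B_{ri}=A_{ri}$. If $\bar n=1$, there are at most two candidates.
- (ii) If $\mathcal D=\mathcal S$, then $\mathcal C(\hat z)$ lies in finitely many manifolds of dimension at most $\binom{\bar n}2$. It is finite if $\bar n=1$.
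- (iii) For the solver of Theorem 1 and $\mathcal D=\mathcal S$, the set $\mathcal C(\hat z)$ is a manifold of dimension exactly $\binom{\bar n}2$.

**Corollary 1.** Every consensus solver, on any nonempty open set $\Omega\subset\Theta$, has dimension $d\ge n^2-\binom{\bar n}2$.

**Remark 3.** In part (i), all but at most $2\bar n-1$ agents have their rows exposed completely, however large the network is. Part (iii) concerns only the limit state. An observer of the transient may learn more, as in [9].

## IV. Theoretical Proof

### A. Proof of Theorem 1

The first lemma is of a familiar type [1]–[3]. We include a proof under our assumptions.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let the equations $M_iz=b_i$ have a common solution. Then under (6), all $z_{i,k}$ converge linearly to one common solution. If that solution is unique, it gives a globally exponentially stable equilibrium.

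**Proof.** Put $\Lambda=\operatorname{diag}(\alpha_iE_d)$, $\mathbf P=\operatorname{diag}(M_i'M_i)$, and
$$T_k=\Lambda^{1/2}\big(\mathbf P+\tfrac12\mathcal L_k\otimes E_d\big)\Lambda^{1/2},\qquad \mathcal N=\Lambda^{-1/2}\Big(\mathbf 1_m\otimes\bigcap_i\ker M_i\Big).$$
For a common solution $z^\infty$, the error $e_k=\Lambda^{-1/2}(\hat z_k-\mathbf 1_m\otimes z^\infty)$ satisfies $e_{k+1}=e_k-T_ke_k$. As $z^\infty$ varies, $e_0$ ranges over a coset of $\mathcal N$, so we may choose $e_0\perp\mathcal N$. Each $T_k$ is symmetric and vanishes on $\mathcal N$. Hence $e_k\perp\mathcal N$ for all $k$.

Since $0\le\mathcal L_k\le2E_m$, Assumption 2 gives $0\le T_k\le(2-\gamma)E_{md}$ for a constant $\gamma>0$. Therefore
$$\|e_{k+\tau}\|^2\le\|e_k\|^2-\gamma D_k,\qquad D_k=\sum_{t=k}^{k+\tau-1}e_t'T_te_t.$$
The sum of $T_t$ over this window dominates $\Lambda^{1/2}(\mathbf P+\frac\eta2\mathcal L\otimes E_d)\Lambda^{1/2}$, where $\mathcal L$ is the unweighted Laplacian of a connected graph. There are finitely many such matrices, and each has kernel $\mathcal N$. So $\sum_te_k'T_te_k\ge\lambda\|e_k\|^2$ for a constant $\lambda>0$.

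Within the window, $\|e_t-e_k\|\le\sum_s\|T_se_s\|\le\sqrt{2\tau D_k}$. Consequently,
$$\lambda\|e_k\|^2\le2D_k+4\sum_t\|e_t-e_k\|^2\le(2+8\tau^2)D_k.$$
Thus $\|e_{k+\tau}\|^2\le\big(1-\gamma\lambda/(2+8\tau^2)\big)\|e_k\|^2$. As $\|e_k\|$ is nonincreasing, both claims follow. $\square$

**Proof of Theorem 1.** Let $R=AXA'-X+Q$, which is symmetric. The first line of (4) says $Y=FAX$. Given this, the second says $FR=0$, and the third says that the last diagonal block of $R$ vanishes. By symmetry, these two conditions together are equivalent to $R=0$. So the solutions of (4) are exactly the pairs $(X,FAX)$ with $X$ solving (1). On $\Theta$ this pair is unique, and Lemma 1 applies. $\square$

### B. Proof of Theorem 2

Fix a consensus solver on $\Omega$ and a point $\theta=(A,Q)\in\Omega$. Write $X=X(\theta)$, and let $x^*=(\hat z^*,v_1^*,\dots,v_m^*)$ be the equilibrium. It is determined by
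$$g_i(\hat z,v_i,A_{ri},Q_{li}):=\Phi_i(\hat z,v_i,A_{ri},Q_{li})-(z_i,v_i)=0,\qquad i=1,\dots,m.$$
Let $J$ be the Jacobian of $(g_1,\dots,g_m)$ with respect to the state at $x^*$. For a direction $\delta=(U,\Delta)$ in the data, let $\delta_{[i]}=(U_{ri},\Delta E_{li})$ be the part seen by agent $i$.

**Lemma 2.** The matrix $J$ is invertible and $x^*$ is $C^2$ on $\Omega$. The kernel $\mathcal K$ of $Dz^*$ at $\theta$ has the following properties.

- (i) If $(U,\Delta)\in\mathcal K$, then $\Delta=-UXA'-AXU'$.
- (ii) Let $\delta^1,\dots,\delta^m\in\mathcal K$, and let a direction $\delta$ satisfy $\delta_{[i]}=\delta^i_{[i]}$ for every $i$. Then $\delta\in\mathcal K$ and $Dv_i^*[\delta]=Dv_i^*[\delta^i]$.

**Proof.** By exponential stability, the Jacobian of the iteration has spectral radius less than one. So $J$ is invertible, and uniqueness together with the implicit function theorem shows that $x^*$ is $C^2$.

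Since $X=\pi_1(z^*)$, we have $\dot X=0$ along $\mathcal K$. Then (2) gives (i).

The vector $Dx^*[\delta]$ is the unique solution $(\dot z,\dot v_1,\dots,\dot v_m)$ of the equations $Dg_i[\dot z,\dot v_i,\delta_{[i]}]=0$. Under the hypothesis of (ii), the $i$th equation is satisfied by $\dot z=0$ and $\dot v_i=Dv_i^*[\delta^i]$. This proves (ii). $\square$

Let $\mathcal K^0=\{U:(U,0)\in\mathcal K\}$ be the space of changes of $A$ alone that the limit state does not register. The next lemma shows that different agents can hide only mutually orthogonal changes.

**Lemma 3.** If $U,\tilde U\in\mathcal K^0$ and $i\ne j$, then $U_{ri}X\tilde U_{rj}'=0$.

**Proof.** Apply Lemma 2(ii) with $\delta^i=(U,0)$ and $\delta^\nu=0$ for $\nu\ne i$. It shows that the direction $(E_{li}U_{ri},0)$ lies in $\mathcal K$, and that the derivative of $v_\nu^*$ in this direction vanishes for $\nu\ne i$. The same holds for $\tilde U$ and $j$.

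Keep $Q$ fixed and consider
$$A(s,t)=A+sE_{li}U_{ri}+tE_{lj}\tilde U_{rj}.$$
Let $w^\nu(s,t)$ be the full argument of $g_\nu$ at the equilibrium for these data. Subscripts $s,t$ denote partial derivatives at the origin. By the preceding paragraph, $w^\nu_s=0$ unless $\nu=i$, and $w^\nu_t=0$ unless $\nu=j$. Differentiating $g_\nu(w^\nu)=0$ therefore gives
$$0=Dg_\nu[w^\nu_{st}]+D^2g_\nu[w^\nu_s,w^\nu_t]=Dg_\nu[w^\nu_{st}]$$
for every $\nu$. The data are affine in $(s,t)$, so these equations say $Jx^*_{st}=0$. Hence $z^*_s=z^*_t=z^*_{st}=0$, and the chain rule yields $X_s=X_t=X_{st}=0$.

The mixed derivative of (1) now reduces to
$$E_{li}U_{ri}X\tilde U_{rj}'E_{lj}'+E_{lj}\tilde U_{rj}XU_{ri}'E_{li}'=0.$$
Its $(i,j)$ block is the claimed identity. $\square$

**Proof of Theorem 2.** Let $\mathcal U_i$ be the span of the rows of all $U_{ri}$ with $U\in\mathcal K^0$. By Lemma 3, these subspaces are mutually orthogonal for the inner product $uXw'$ on row vectors. Since $X>0$, their dimensions add up to at most $n$. Thus
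$$\dim\mathcal K^0\le\sum_in_i\dim\mathcal U_i\le n\bar n.$$

Suppose $\operatorname{rank}A=r$. By Lemma 2(i), every $(U,\Delta)\in\mathcal K$ satisfies $u'\Delta w=0$ for all $u,w\in\ker A'$. Such matrices $\Delta$ form a space of dimension $s_n-s_{n-r}$. Hence $\dim\mathcal K\le s_n-s_{n-r}+n\bar n$, and
$$d\ge\operatorname{rank}Dz^*=n^2+s_n-\dim\mathcal K\ge n(n-\bar n)+s_{n-r}.$$
For $r=0$, this bound equals $d^*$, which is attained by Theorem 1. $\square$

### C. Proof of Theorem 3

For part (i), we show that a large $H$ would let a change of $Q$ pass unnoticed. Each agent would attribute it to a change in the rows of the other agents. Define
$$\mathcal W_i(A)=\{GA_{ri}':G\in H,\ G_{ri}=0\}\subset\mathbb R^{n\times n_i}.$$

**Lemma 4.** Let an $H$-solver exist on $\Omega$, and let $(A,Q)\in\Omega$. If $\Delta\in\mathbb S^n$ satisfies $\Delta E_{li}\in\mathcal W_i(A)$ for all $i$, then $\Delta=0$.

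**Proof.** For $G\in H$, consider the direction $\delta(G)=(-GX^{-1},\,GA'+AG')$. By (2), it gives $\dot X=0$, so the derivative of $AX$ is $-G\in H$. Thus $\delta(G)\in\mathcal K$.

If $G_{ri}=0$, then $\delta(G)_{[i]}=(0,GA_{ri}')$. By the hypothesis and Lemma 2(ii), $(0,\Delta)\in\mathcal K$. Lemma 2(i) gives $\Delta=0$. $\square$

We also use a classical fact about spaces of matrices of bounded rank [14].

**Lemma 5.** If $T$ has maximal rank in a linear space of linear maps, then $\tilde T(\ker T)\subset\operatorname{range}T$ for every $\tilde T$ in that space.

**Proof.** Let $Tw_1,\dots,Tw_\rho$ be a basis of the range. Suppose $Tw=0$ and $\tilde Tw\notin\operatorname{range}T$. For small $\epsilon\ne0$, the images of $w_1,\dots,w_\rho,w/\epsilon$ under $T+\epsilon\tilde T$ are independent. This contradicts maximality. $\square$

**Proof of Theorem 3(i).** For a subspace $V\subset\mathbb R^n$, put $H(V)=\{G\in H:\operatorname{range}G\subset V\}$. Define
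$$\phi(t)=\max_{\dim V=t}\dim H(V),\qquad t=0,\dots,n.$$
Let $\bar\phi$ be the least concave majorant of $\phi$ on $[0,n]$, as in the construction of a Harder–Narasimhan polygon. It is piecewise linear and agrees with $\phi$ at $0$, at $n$, and at its breakpoints. Since $\phi(0)=0$ and $\phi(t)\le nt$, all its slopes are at most $n$.

Take a maximal linear piece with slope $\mu>0$ and right endpoint $\kappa$. Choose $V$ of dimension $\kappa$ with $\dim H(V)=\bar\phi(\kappa)$. By concavity, every subspace $\tilde V\subset V$ of codimension $c$ satisfies
$$\dim H(\tilde V)\le\dim H(V)-\mu c. \tag{8}$$

Let $H_i=\{G\in H(V):G_{ri}=0\}$. For $\Gamma\in\mathbb R^{n_i\times n}$, define $T_{i,\Gamma}(G)=G\Gamma'$ on $H_i$. The matrices $\Gamma$ that maximize the rank of $T_{i,\Gamma}$ form an open dense set. So we can choose $(A,Q)\in\Omega$ such that every $A_{ri}$ is a maximizer.

Let $N_i=\ker T_{i,A_{ri}}$. It is cut out of $H(V)$ by $G_{ri}=0$ and $GA_{ri}'=0$, so its codimension is at most $2nn_i$. Let $V_i\subset V$ be the sum of the ranges of the matrices in $N_i$, and put $c_i=\kappa-\dim V_i$. Since $N_i\subset H(V_i)$, inequality (8) gives
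$$\mu c_i\le2nn_i. \tag{9}$$

By Lemma 5, $\mathcal W_i(A)$ contains $G\Gamma'$ for all $G\in N_i$ and all $\Gamma$. These products span the $n\times n_i$ matrices with columns in $V_i$.

The symmetric matrices $\Delta$ with range in $V$ form a space of dimension $s_\kappa$. Requiring the columns of $\Delta E_{li}$ to lie in $V_i$ imposes at most $n_ic_i$ linear conditions. By Lemma 4, only $\Delta=0$ satisfies these conditions for all $i$. With (9), this gives
$$\frac{\kappa^2}2\le s_\kappa\le\sum_in_ic_i\le\frac{2n\sigma}\mu.$$
Thus $\mu\le4n\sigma/\kappa^2\le4n\sigma/t^2$ at every interior point $t$ of the piece. Integrating the slope of $\bar\phi$,
$$\dim H=\bar\phi(n)\le\int_0^\infty\min\Big\{n,\frac{4n\sigma}{t^2}\Big\}\,dt=4n\sqrt\sigma. \qquad\square$$

For part (ii), we confine the residual to matrices of the form $\Psi M\Psi'$, a structure also used in product-matrix codes [15]. The diagonal blocks, which the agents can test alone, then force $M=0$.

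**Lemma 6.** Let $\mathcal J$ be a nonempty set of agents and $\sigma_{\mathcal J}=\sum_{i\in\mathcal J}n_i^2$. There are $\kappa>\sqrt{\sigma_{\mathcal J}}/8$ and $\Psi\in\mathbb R^{n\times\kappa}$, with $\Psi_{ri}=0$ for $i\notin\mathcal J$, such that
$$M\in\mathbb S^\kappa,\quad\Psi_{ri}M\Psi_{ri}'=0\ \text{ for all }i\quad\Longrightarrow\quad M=0. \tag{10}$$

**Proof.** For $i\in\mathcal J$, let $\beta_i$ be the largest power of two not exceeding $\max\{1,n_i/2\}$. Then $\beta_i>n_i/4$. Let $\kappa$ be the largest power of two with $\kappa^2\le\sum_{i\in\mathcal J}\beta_i^2$. Then $\kappa\ge\beta_i$ for all $i\in\mathcal J$, and $4\kappa^2>\sigma_{\mathcal J}/16$.

Place squares of side $\beta_i$ in the $\kappa\times\kappa$ grid, in decreasing order of size, without overlap and at positions aligned with multiples of their sides. The uncovered region is always a union of aligned squares of the next size. Since the total area is at least $\kappa^2$, the grid is eventually covered. For any agent left over, set $\Psi_{ri}=0$.

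Let $\mathbf e_a$ be the unit vectors of $\mathbb R^\kappa$. If $n_i\ge2$ and agent $i$ receives the square $I_1\times I_2$, take the rows $\mathbf e_a'$, $a\in I_1\cup I_2$, padded with zero rows. There is room because $2\beta_i\le n_i$. The condition of this agent forces $M$ to vanish on its square.

If $n_i=1$ and agent $i$ receives the cell $(a,b)$, take the row $(\mathbf e_a+\mathbf e_b)'$. Its condition is $M_{aa}+2M_{ab}+M_{bb}=0$. Since the diagonal cells are covered, all $M_{aa}$ vanish. The remaining cells then give $M=0$. $\square$

**Lemma 7.** Let $p=n_1+\dots+n_\ell$ with $1\le\ell<m$, and write $F=F_p$. Suppose $\Psi\in\mathbb R^{n\times\kappa}$ satisfies $F\Psi=0$ and (10). Then
$$H=\{\Psi NF:N\in\mathbb R^{\kappa\times p}\}$$
has dimension $\kappa p$. Let $P$ be the orthogonal projector onto $(\operatorname{range}\Psi)^\perp$. If $(A,Q)\in\Theta$ and $FAF'$ is invertible, then the local equations
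$$\begin{aligned}
Y_{ri}-A_{ri}X&=0, && i\le\ell,\\
(Y_{ri}-A_{ri}X)(E_n-F'F)&=0, && i>\ell,\\
P(YA_{ri}'-XE_{li}+Q_{li})&=0, && i=1,\dots,m,\\
A_{ri}XA_{ri}'-E_{li}'(XE_{li}-Q_{li})&=0, && i=1,\dots,m,
\end{aligned} \tag{11}$$
have exactly one solution in $\mathbb S^n\times H^\perp$, namely $X=X(A,Q)$ and $Y=\Pi_H(AX)$.

**Proof.** Applying (10) to $M=ww'$ with $\Psi w=0$ shows that $\Psi$ has full column rank. So $\dim H=\kappa p$.

The solution $X$ of (1) satisfies (11) with $Y=AX$. Adding an element of $H$ to $Y$ changes none of the equations. This proves existence.

Conversely, let $(X,Y)$ solve (11), and put $D=Y-AX$ and $R=AXA'-X+Q$. The first three lines give
$$FD=0,\qquad D=DF'F,\qquad P(DA'+R)=0.$$
Since $F\Psi=0$, we have $FP=F$. Multiplying the last identity by $F$ on the left gives $FR=0$, and so $RF'=0$ by symmetry. Multiplying it by $F'$ on the right then gives
$$(PDF')(FAF')'=0.$$
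Hence $PDF'=0$, so $PD=0$ and $PR=0$.

It follows that $D\in H$ and $R=\Psi M\Psi'$ with $M$ symmetric. The last line of (11) says $\Psi_{ri}M\Psi_{ri}'=0$ for all $i$. By (10), $R=0$. Finally, $Y\in H^\perp$ and $Y-AX\in H$ give $Y=\Pi_H(AX)$. $\square$

**Proof of Theorem 3(ii).** If $\bar n\ge\sqrt\sigma/24$, the solver of Theorem 1 suffices.

Otherwise $\bar n<n/24$, since $\sqrt\sigma\le n$. Take the largest $\ell$ such that $\mathcal J=\{\ell+1,\dots,m\}$ holds at least $n/3$ rows. These agents hold fewer than $n/3+n/24$ rows, so the first $\ell$ agents hold $p>5n/8$ rows. As $\mathcal J$ contains the largest blocks and at least a third of the rows, $\sigma_{\mathcal J}\ge\sigma/3$.

Lemmas 6 and 7 give a subspace with
$$\dim H=\kappa p>\frac{5}{64\sqrt3}\,n\sqrt\sigma>\frac{n\sqrt\sigma}{24}.$$
Lemma 1, applied to (11), completes the proof. $\square$

### D. Proof of Theorem 4

The following lemma is a symmetric version of the dimension count used for the feasibility of interference alignment [16], [17].

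**Lemma 8.** For all $\Sigma\in\mathbb S^n$ outside a null set, the following holds. If subspaces $C_i\subset\operatorname{range}E_{li}$ of dimensions $r_i$ satisfy $u'\Sigma w=0$ for all $u\in C_i$, $w\in C_j$ and $i\ne j$, then
$$\sum_ir_i\le2\bar n-1,\qquad\sum_i\binom{r_i}2\le\binom{\bar n}2.$$

**Proof.** Fix $(r_1,\dots,r_m)$. The subspaces range over a product of Grassmannians of dimension $\sum_ir_i(n_i-r_i)$. Each choice imposes $\sum_{i<j}r_ir_j$ independent linear conditions on $\Sigma$. So the admissible tuples $(\Sigma,C_1,\dots,C_m)$ form a vector bundle of total dimension
$$s_n+\sum_ir_i(n_i-r_i)-\sum_{i<j}r_ir_j.$$
If this is less than $s_n$, its projection to $\mathbb S^n$ is null. Outside finitely many such null sets, we therefore have $\sum_{i<j}r_ir_j\le\sum_ir_i(n_i-r_i)$.

With $\rho=\sum_ir_i$, this inequality implies
$$\rho^2+\sum_ir_i^2\le2\bar n\rho.$$
Since $\sum_ir_i^2\ge\rho$, we get $\rho\le2\bar n-1$. Since $\rho$ is an integer, we also get $\sum_ir_i(r_i-1)\le\rho(2\bar n-1-\rho)\le\bar n(\bar n-1)$. $\square$

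**Proof of Theorem 4.** Put $S(A)=X(A,Q)-Q=AX(A,Q)A'$. If $A$ is invertible, the map $U\mapsto UXA'+AXU'$ is onto $\mathbb S^n$. By (2), $A\mapsto S(A)^{-1}$ is therefore a submersion on the invertible matrices in $\mathcal S$, and preimages of null sets under it are null. Let $\mathcal Z$ consist of the singular matrices in $\mathcal S$ and the preimage of the null set of Lemma 8.

Now let $A\in\mathcal C(\hat z)\setminus\mathcal Z$, $X=\pi_1(z_1)$ and $S=X-Q$. By soundness,
$$BXB'=S\qquad\text{for all }B\in\mathcal C(\hat z). \tag{12}$$
Below, orthogonality and isometries of row vectors refer to the inner product $uXw'$.

(i) For fixed $\hat z$ and $Q$, the equilibrium condition of agent $i$ involves only $v_i$ and $B_{ri}$. Hence $\mathcal C(\hat z)$ is a product set, with factors $\mathcal C_i$. Let $\mathcal U_i$ be the span of the rows of $B_{ri}-A_{ri}$ over $B_{ri}\in\mathcal C_i$, and let $r_i=\dim\mathcal U_i$.

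For $i\ne j$, equation (12) shows that $B_{ri}XB_{rj}'$ is constant on $\mathcal C_i\times\mathcal C_j$. So $\mathcal U_i$ is orthogonal to the rows of every member of $\mathcal C_j$, and hence to $\mathcal U_j$.

It follows that the injective map $u\mapsto AXu'$ sends $\mathcal U_i$ onto a subspace $C_i\subset\operatorname{range}E_{li}$. Moreover,
$$(AXu')'S^{-1}(AXw')=uXw'.$$
Lemma 8 thus applies with $\Sigma=S^{-1}$.

Let $\mathcal O$ be the group of isometries that preserve each $\mathcal U_i$ and fix $(\sum_i\mathcal U_i)^\perp$ pointwise. Then $\mathcal O\cong\prod_iO(r_i)$, and (7) holds.

Take $B\in\mathcal C(\hat z)$. The rows of $B_{ri}$ and $A_{ri}$ have the same components in $\mathcal U_i^\perp$, and by (12) they have the same Gram matrix. So their components in $\mathcal U_i$ also have the same Gram matrix, and are related by an isometry of $\mathcal U_i$. Their components in $\mathcal U_j$ vanish for $j\ne i$. Combining these isometries gives $B\in A\mathcal O$.

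If $r_i=0$, then $B_{ri}=A_{ri}$ by definition. If $\bar n=1$, then $\sum_ir_i\le1$, so $\mathcal O$ has at most two elements.

(ii) The set $\{B:BXB'=S\}$ is compact. By Lyapunov's theorem it lies in $\mathcal S$, since $X>0$ and $X-BXB'=Q>0$. Each of its members is invertible and has $S(B)=S$, so none lies in $\mathcal Z$. Cover it by finitely many open boxes contained in $\mathcal S$, and apply (i) to each box that meets $\mathcal C(\hat z)$.

(iii) With $F=F_{n-\bar n}$, the limit state is $(X,FAX)$. So $B$ is a candidate exactly when $BXB'=AXA'$ and $FB=FA$, stability being automatic as in (ii). Equivalently, $A^{-1}B$ is an isometry fixing the $n-\bar n$ independent rows of $FA$. These isometries form a group isomorphic to $O(\bar n)$. $\square$

**Proof of Corollary 1.** Choose $Q$ and an open box $\mathcal D$ with $\mathcal D\times\{Q\}\subset\Omega$, on which $A\mapsto z^*(A,Q)$ has constant rank. The level set through a point $A\in\mathcal D\setminus\mathcal Z$ is a manifold of dimension at least $n^2-d$. It consists of candidates for the same limit messages. Theorem 4(i) gives $n^2-d\le\binom{\bar n}2$. $\square$

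## V. Examples

*Example 1.* The simulation in [1] uses $n=10$ and five agents. With two rows per agent, the algorithm of [1] transmits $200$ numbers per message. Algorithm (6) transmits $55+80=135$, and no consensus solver on $\Theta$ transmits fewer. For almost every stable $A$, the pair $(X,Q)$ leaves $45$ parameters of $A$ undetermined. The limit state of a sound iteration leaves at most one.

*Example 2.* Let $n=m=7$, so that $d^*=70$. In Lemma 7, take $p=4$ and $\kappa=2$, and let the last three rows of $\Psi$ be $(1,0)$, $(0,1)$ and $(1,1)$. Up to a change of coordinates, the state consists of:

- the $28$ free entries of $X$;
- the $28$ entries in the first four rows of $Y$;
- the $9$ entries of the lower right $3\times3$ block of $Y$;
- the $4$ numbers $Y_{7c}-Y_{5c}-Y_{6c}$, $c=1,\dots,4$.

This gives a consensus solver of dimension $69$ for all stable $A$ whose leading $4\times4$ block is invertible. By Theorem 2, no consensus solver of that dimension handles every stable $A$.

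*Example 3.* With one row per agent, the $s_\kappa$ rows $(\mathbf e_a+\mathbf e_b)'$, $a\le b$, satisfy (10). For $s_\kappa<n$, Lemma 7 then drops $\kappa(n-s_\kappa)$ coordinates of $AX$. The choice $\kappa=\lfloor\sqrt{2n/3}\rfloor$ drops $(1+o(1))(2n/3)^{3/2}$ coordinates, against the upper bound $4n^{3/2}$. For $n=100$ it drops $512$, whereas only $100$ can be dropped if every stable $A$ must be handled.

## VI. Conclusion

This paper has determined the smallest state with which a consensus solver can solve every stable row-partitioned DTLE. Its dimension is $n(n+1)/2+n(n-\bar n)$, so an auxiliary variable of nearly full size is necessary when the blocks are small. One algorithm attains this dimension, converges linearly over uniformly connected networks, and has a limit state that generically conceals as many parameters of $A$ as soundness allows.

For solvers that may fail on a null set, the best linear compression of $AX$ has been found up to a constant factor. For arbitrary encodings of the state, the minimum in that setting remains open. The results above place it between $n^2-\binom{\bar n}2$ and $s_n+n^2-n\max\{\bar n,\sqrt\sigma/24\}$.
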